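# SHARP CONVERGENCE RATE OF THE AUGMENTED LAGRANGIAN METHOD FOR SPARSE SOURCE IDENTIFICATION OF DIFFUSION-ADVECTION EQUATIONS ON A BOX

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Yan, Wu and Bai apply an augmented Lagrangian method to sparse initial source identification with an $L^1$ weight $\beta$ and an $L^2$ weight $\tau$. We determine how far their convergence rate can be improved, for the undiscretized problem with constant coefficients on a box. With penalty $\sigma$, an exact iteration contracts the multiplier error by a factor $s/(s+\sigma)$, and proximal point theory gives a modulus $s$ of order one. We show that $s$ is governed by unique continuation from the support of the solution. For bounded data whose solution has maximum modulus bounded below, we find the worst-case value of $\log(s/\tau)$ with its exact leading constant as $\beta\to0$ with $\beta/\tau$ bounded below. For $\beta\asymp\tau$, it equals $(C_*+o(1))\sqrt{\log(1/\tau)}\,\log\log(1/\tau)$, where $C_*$ depends only on the diffusivity, the final time and the diameter of the box. Thus the effective dual condition number $s/\tau$ is smaller than every power of $1/\tau$. It changes from $\tau^{-o(1)}$ to $\tau^{-1+o(1)}$ when $\log(\beta/\tau)$ crosses the scale $\sqrt{\log(1/\tau)}$. A matching lower bound holds from the zero multiplier for every prescribed penalty sequence. The same transition occurs for a single point source with suitably chosen vanishing noise.

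**Key words:** *sparse source identification, diffusion-advection equation, augmented Lagrangian, lower bound, unique continuation*

**Mathematics Subject Classification:** *49M29, 65K10, 35R30, 90C25*

## 1 Introduction

Let $\Omega=\prod_{i=1}^n(0,a_i)$ be a box with boundary $\Gamma$ and diameter $D$. For constants $d,T>0$ and $v\in\mathbb R^n$, consider

$$\begin{cases}\partial_tu-d\Delta u+v\cdot\nabla u=0,&\text{in }\Omega\times(0,T),\\ u=0,&\text{on }\Gamma\times(0,T),\\ u(\cdot,0)=u_0,&\text{in }\Omega,\end{cases}\tag{1.1}$$

and write $\mathcal Lu_0:=u(\cdot,T)$. Recovering a finite sum of Dirac measures $u_0$ from a noisy observation $u_T$ is severely ill-posed. One approach penalizes the total variation of $u_0$ [4, 9]. The two-stage methods of [2, 12, 17] instead solve a problem in a function space and take the peaks of its solution as the source locations. In [2, 17] this problem is

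$$\min_{u\in L^2(\Omega)}\ \frac12\|\mathcal Lu-u_T\|^2+\frac\tau2\|u\|^2+\beta\|u\|_{L^1(\Omega)},\tag{P}$$

where $\|\cdot\|$ is the $L^2(\Omega)$ norm and $u$ now denotes the initial state. We write $u^*$ for the solution.

Wang, Yan, Wu and Bai [17] split off the $L^1$ term and apply an inexact augmented Lagrangian method (ALM) with penalties $\sigma_k$. Their Theorem 5.4 bounds the squared residual by $o(1/\sigma_k)$ plus the squared inner tolerance if $\sigma_k\to\infty$. For bounded penalties it gives $o(1/k)$ for the best iterate. A better estimate follows from Rockafellar's theory [14, 15], because the dual of (P) is strongly convex. The multipliers of the exact method satisfy

$$\|\lambda^{k+1}-\lambda^*\|\le\frac{s}{s+\sigma_k}\|\lambda^k-\lambda^*\|\tag{1.2}$$

with $s=\|\mathcal L\|^2+\tau$. Error bounds give estimates of a similar form in greater generality [10, 11], with constants that are not quantified in $\tau$ and $\beta$.

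The question is therefore the true size of $s$. The smooth part of the dual has a $1/\tau$-Lipschitz gradient, so $s/\tau$ acts as the dual condition number. It also measures the conflict between the outer and inner iterations of [17]. A fast outer iteration needs $\sigma\gtrsim s$. On the other hand, the Newton operator is the Hessian $\mathcal L^*\mathcal L+\tau I$ plus $\sigma$ times an indicator function, and the two are spectrally equivalent with constant $1+\sigma/\tau$. The classical value of $s/\tau$ is of order $1/\tau$.

We compute the sharp value. Fix $R\ge3$ and consider the data

$$\mathcal D_R:=\{u_T:\ \|u_T\|\le R,\ \|u^*\|_\infty\ge1/R\}.$$

Put

$$\ell:=\log\frac1\tau,\qquad\kappa:=\frac{\pi^2dT}{D^2},\qquad\Psi(\varrho):=\frac{2\ell}{1+\sqrt{1+2\kappa\ell/\varrho^2}}.\tag{1.3}$$

We prove that, as $\tau\to0$, estimate (1.2) holds for all $u_T\in\mathcal D_R$ and all $\beta>0$ with

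$$\log\frac s\tau=(1+o(1))\,\Psi(\varrho_0),\qquad\varrho_0:=\log\ell+\frac12\log\Big(1+\frac\beta\tau\Big).\tag{1.4}$$

If $\beta\ge\tau/R$ and $\beta\to0$, then (1.4) cannot be improved, even in its leading constant. In particular, for $\beta\asymp\tau$ the worst case is

$$\frac s\tau=\exp\Big(\Big(\frac{\sqrt2\,D}{\pi\sqrt{dT}}+o(1)\Big)\sqrt{\log\tfrac1\tau}\ \log\log\tfrac1\tau\Big).\tag{1.5}$$

The classical modulus is then too large by the factor $\tau^{-1+o(1)}$. As an upper bound, (1.5) also covers $\beta<\tau$, which is the range used in the experiments of [17]. The classical modulus becomes correct up to $\tau^{o(1)}$ exactly when $\log(\beta/\tau)\gg\sqrt\ell$. The lower bound also holds from the initialization $\lambda^0=0$ of [17]. A single interior point source with suitable vanishing noise exhibits the same transition, with constants that we compute.

The reason is that the multiplier is held at $\pm\beta$ on the support of $u^*$. A slowly decaying error must be nearly zero there, and it must also be nearly an adjoint solution of (1.1). Unique continuation limits how well both requirements can be met. Thus the smoothing that makes the problem ill-posed also accelerates the ALM.

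Several ingredients have precedents. Linear rates for $\ell^1$ problems were related to the support of the solution in [3], and to principal angles in [5], which is the closest work on the optimization side. Growth estimates for pointwise bounds are common in bang-bang and sparse control [16], and our linearization follows the differentiability theory of projections [6]. Spectral inequalities and maximal vanishing orders on small balls are studied in [7, 8]. The observation cost $\exp(C\sqrt{\log(1/\varepsilon)})$ from a fixed open set, and its optimality, appear in [13]. Balancing a polynomial degree against a noise level is standard in stable extrapolation [1]. To our knowledge, these estimates have not been connected with the rate of the ALM. Here the observation set is the unknown support of $u^*$, which shrinks with the parameters, and we need exact constants. We therefore prove the required estimates directly.

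Section 2 fixes the notation and recalls the algorithm. Section 3 encloses the rate between two Rayleigh quotients. Section 4 proves the upper bound, Section 5 constructs the matching examples, and Section 6 concludes.

## 2 Preliminaries

Throughout, $\ell\ge1$. The constants $c,C>0$ depend only on $\Omega,d,v,T,R$, and in Theorem 5.4 also on the source location. We write $A\sim B$ if $A/B\to1$, and $A\asymp B$ if $cB\le A\le CB$.

### 2.1 Optimality conditions and the algorithm

Set $H:=\mathcal L^*\mathcal L+\tau I$ and $b:=\mathcal L^*u_T$. The solution and its multiplier are characterized by

$$Hu^*+\lambda^*=b,\qquad\lambda^*\in\beta\,\partial\|u^*\|_{L^1}.\tag{2.1}$$

Equivalently, the adjoint state $p^*:=\mathcal L^*(u_T-\mathcal Lu^*)$ satisfies

$$\lambda^*=\max(-\beta,\min(\beta,p^*)),\qquad\tau u^*=p^*-\lambda^*.\tag{2.2}$$

Conversely, take any $p^*=\mathcal L^*w$ and define $u^*$ by (2.2). Then $u^*$ solves (P) for

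$$u_T=\mathcal Lu^*+w.\tag{2.3}$$

By (2.1), $\|b\|\le C(\|u^*\|_\infty+\beta)$. So for small $\beta$, the second condition in $\mathcal D_R$ holds with a suitable $R$ whenever $\|\mathcal L^*u_T\|$ is bounded below.

Define $\|g\|_*^2:=\langle g,H^{-1}g\rangle$. By (2.1), $\lambda^*$ is the projection of $b$ onto $\{|\lambda|\le\beta\}$ in this norm. Moreover,

$$\|g\|_*^2=\min_{w\in L^2(\Omega)}\big\{\|w\|^2+\tau^{-1}\|g-\mathcal L^*w\|^2\big\},\tag{2.4}$$

with minimizer $w=\mathcal LH^{-1}g$. In particular, $\|\mathcal L^*w\|_*\le\|w\|$ and $\|g\|_*\le\tau^{-1/2}\|g\|$.

The ALM of [17, Algorithm 1] treats the constraint $u=z$, with the $L^1$ term acting on $z$. Given $\lambda^0\in L^2(\Omega)$ and penalties $\sigma_k>0$, its iterates satisfy

$$\begin{aligned}&Hu^{k+1}-b+\lambda^{k+1}=e_u,\qquad\lambda^{k+1}+e_z\in\beta\,\partial\|z^{k+1}\|_{L^1},\\&\lambda^{k+1}=\lambda^k+\sigma_k(u^{k+1}-z^{k+1}),\end{aligned}\tag{2.5}$$

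where $\|e_u\|^2+\|e_z\|^2\le\epsilon_k^2$. The method is *exact* if all $\epsilon_k=0$.

### 2.2 Spectral representation

Let $\theta_i:=\pi x_i/a_i$ and $y_i:=\cos\theta_i$. For a vector $m$ of positive integers, put $|m|:=\sum_im_i$ and

$$\varphi_m:=e^{-v\cdot x/(2d)}\prod_i\sin(m_i\theta_i),\qquad\mu_m:=\pi^2dT\sum_i\frac{m_i^2}{a_i^2}\ge\kappa|m|^2.$$

The last inequality is the Cauchy–Schwarz inequality. We have $\mathcal L^*\varphi_m=e^{-T|v|^2/(4d)}e^{-\mu_m}\varphi_m$. Every $g\in L^2(\Omega)$ has an expansion $g=\sum\hat g_m\varphi_m$ with $\|g\|^2\asymp\sum\hat g_m^2$. Hence (2.4) gives

$$|\hat g_m|\le C(e^{-\mu_m}+\sqrt\tau)\|g\|_*.\tag{2.6}$$

Write $\psi:=\varphi_{(1,\dots,1)}$. Then $\varphi_m=\psi\prod_iU_{m_i-1}(y_i)$, where the $U_l$ are the Chebyshev polynomials of the second kind. Consequently, if $P$ is a polynomial of degree at most $M$, then

$$\psi P(y)=\mathcal L^*w\quad\text{with}\quad\|w\|\le Ce^{CM^2}\|\psi P\|.\tag{2.7}$$

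Let $\mathcal A:=\{u^*\ne0\}$ and $\mathcal I:=\Omega\setminus\mathcal A$. The function $p^*$ is real analytic and vanishes on $\Gamma$. Therefore $\mathcal I$ has positive measure, and $|\lambda^*|<\beta$ almost everywhere on $\mathcal I$.

Finally, for $\varrho>0$ let $j=j(\varrho)$ be the positive root of $2\kappa j^2+2\varrho j=\ell$. Then

$$\Psi(\varrho)=2\varrho j,\qquad e^{-2\kappa j^2}=\tau e^{\Psi(\varrho)},\qquad j\le C\sqrt\ell.\tag{2.8}$$

The function $\Psi$ is increasing and $\Psi(\varrho)/\varrho$ is decreasing, so $\varrho\sim\varrho'$ implies $\Psi(\varrho)\sim\Psi(\varrho')$. Also $\Psi\asymp\min(\ell,\varrho\sqrt\ell)$, and $j+1=o(\Psi)$ when $\varrho,\ell\to\infty$.

## 3 Convergence Analysis

For given data, define

$$Q(g):=\|g\|_*^2+\frac1{2\beta}\int_\Omega|u^*|g^2,\qquad\overline s:=\sup_{g\ne0}\frac{\|g\|^2}{Q(g)},\qquad\underline s:=\sup_{g\ne0,\ g|_{\mathcal A}=0}\frac{\|g\|^2}{\|g\|_*^2}.$$

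Clearly $\tau\le\underline s\le\overline s\le\|\mathcal L\|^2+\tau$.

**Theorem 3.1.** *(a) For every $\lambda^0$ and every $k$, the iterates (2.5) satisfy*

$$\|\lambda^{k+1}-\lambda^*\|\le\frac{\overline s}{\overline s+\sigma_k}\|\lambda^k-\lambda^*\|+\Big(2+\sqrt{2\overline s/\tau}\Big)\epsilon_k.$$

*(b) For the exact method, every prescribed penalty sequence and every $k\ge1$,*

$$\prod_{i<k}\frac{\underline s}{\underline s+\sigma_i}\le\sup_{\lambda^0\ne\lambda^*}\frac{\|\lambda^k-\lambda^*\|}{\|\lambda^0-\lambda^*\|}\le\prod_{i<k}\frac{\overline s}{\overline s+\sigma_i}.$$

*Proof.* (a) Write $\sigma=\sigma_k$ and $\eta:=\lambda^{k+1}+e_z-\lambda^*$. Eliminating $u^{k+1}$ from (2.5) and using (2.1) gives

$$\eta+\sigma H^{-1}\eta+\sigma(z^{k+1}-u^*)=\lambda^k-\lambda^*+e_z+\sigma H^{-1}(e_u+e_z).\tag{3.1}$$

The two subgradient inclusions imply, pointwise, that $|\eta|\le2\beta$, $z^{k+1}\eta\ge0$ and $-u^*\eta=|u^*||\eta|$. Thus $(z^{k+1}-u^*)\eta\ge|u^*|\eta^2/(2\beta)$.

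Set $X^2:=\|\eta\|^2+\sigma Q(\eta)$ and $\gamma:=(1+\sigma/\overline s)^{-1/2}$. Then $\|\eta\|\le\gamma X$ and $\sqrt\sigma\|\eta\|_*\le X$. Testing (3.1) with $\eta$ yields

$$X^2\le(\|\lambda^k-\lambda^*\|+\epsilon_k)\gamma X+\sqrt{2\sigma/\tau}\,\epsilon_kX.$$

Since $\gamma^2\sigma\le\overline s$ and $\|\lambda^{k+1}-\lambda^*\|\le\gamma X+\epsilon_k$, the claim follows.

(b) The upper bound follows from (a). For the lower bound, take $g$ with $\|g\|=1$ and $g|_{\mathcal A}=0$, and start from $\lambda^0=\lambda^*+tg$ with $t>0$. The quotients $\xi_t^i:=(\lambda^i-\lambda^*)/t$ and $\zeta_t^i:=(z^i-u^*)/t$ satisfy

$$\xi_t^{i+1}+\sigma_iH^{-1}\xi_t^{i+1}+\sigma_i\zeta_t^{i+1}=\xi_t^i.\tag{3.2}$$

By (a) and (3.2), they are bounded in $L^2(\Omega)$ for $1\le i\le k$. Along a sequence $t\to0$, they converge weakly to limits $\xi^i,\zeta^i$ satisfying (3.2), with $\xi^0=g$.

Fix $\varepsilon>0$. On $\{|\lambda^*|\le\beta-\varepsilon\}$, the relation $\zeta_t^i\ne0$ forces $|\lambda^i|=\beta$, hence $|\xi_t^i|\ge\varepsilon/t$. This occurs on a set whose measure tends to zero. So $\zeta^i=0$ on $\mathcal I$. On $\{|u^*|\ge\varepsilon\}$, the relation $\xi_t^i\ne0$ forces $z^iu^*\le0$, hence $|\zeta_t^i|\ge\varepsilon/t$. So $\xi^i=0$ on $\mathcal A$.

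It follows that $\xi^k=\prod_{i<k}(I+\sigma_iA)^{-1}g$, where $A$ is the compression of $H^{-1}$ to $L^2(\mathcal I)$. This operator is self-adjoint, and the bottom of its spectrum is $1/\underline s$. Weak lower semicontinuity of the norm, followed by the supremum over $g$, proves the claim. □

**Remark 3.2.** For the exact method, $u^k-u^*=-H^{-1}(\lambda^k-\lambda^*)$ for $k\ge1$, and $\|u^{k+1}-z^{k+1}\|\le2\|\lambda^k-\lambda^*\|/\sigma_k$. Thus Theorem 3.1 also bounds the primal error and the residual considered in [17]. By part (b), no modulus smaller than $\underline s$ can be used in (1.2).

## 4 Upper Bound

We first prove a propagation of smallness estimate. For a cube $K$, let $\|P\|_K$ denote the root mean square of $P$ over $K$.

**Lemma 4.1.** *Let $\|w\|\le1$ and write $\mathcal L^*w=\psi P(y)$. Let $K\subset[-1,1]^n$ be a cube of half-side $r$. For every integer $J\ge0$,*

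$$\max_{[-1,1]^n}|P|\le C^{J+1}\big(r^{-J}\|P\|_K+e^{-\kappa J^2}\big).$$

*Proof.* We have $P=\sum_mc_m\prod_iU_{m_i-1}(y_i)$ with $|c_m|\le Ce^{-\kappa|m|^2}$. By their three-term recurrences, the Chebyshev and Legendre polynomials of degree $l$ are bounded by $(2|z|+1)^l$ at $z\in\mathbb C$.

Let $y^0$ be the center of $K$ and expand $P=\sum_\alpha b_\alpha(y-y^0)^\alpha$. Cauchy's estimate on the unit polydisc around $y^0$ gives

$$|b_\alpha|\le C\sum_{|m|>|\alpha|}5^{|m|}e^{-\kappa|m|^2}.$$

Since $l^2\ge J^2+(l-J)^2$ for $l\ge J$, we obtain

$$\sum_{|\alpha|>J}2^{|\alpha|}|b_\alpha|\le C\sum_{l>J}(l+1)^{2n}10^le^{-\kappa l^2}\le C^{J+1}e^{-\kappa J^2}=:\eta.$$

Let $P_J$ be the Taylor polynomial of total degree $J$. Then $|P-P_J|\le\eta$ on $[-1,1]^n$, and $|P-P_J|\le r^J\eta$ on $K$.

Expand $P_J$ in the tensor Legendre polynomials of $K$. There are at most $(J+1)^n$ terms, each of total degree at most $J$, and $|y_i-y_i^0|/r\le2/r$ on $[-1,1]^n$. Therefore

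$$\max_{[-1,1]^n}|P_J|\le C^{J+1}r^{-J}\|P_J\|_K\le C^{J+1}\big(r^{-J}\|P\|_K+\eta\big).$$

Adding the remainder completes the proof. □

The next lemma supplies a cube inside the support of $u^*$. For $u_T\in\mathcal D_R$, let $x^*$ maximize $|u^*|$ and set

$$h:=|u^*(x^*)|,\qquad\delta:=\operatorname{dist}(x^*,\Gamma),\qquad\varrho^*:=\frac12\log\Big[\ell\Big(1+\frac\beta{\tau h}\Big)\Big]+\log\frac D\delta.\tag{4.1}$$

**Lemma 4.2.** *Let $u_T\in\mathcal D_R$. Then $\delta\ge c/\sqrt\ell$, and $|u^*|\ge h/2$ on the cube $E$ with center $x^*$ and half-side*

$$r_0:=c\,\big[\ell\,(1+\beta/(\tau h))\big]^{-1/2}\le\delta/2.$$

*In particular, $\frac12\log\ell\le\varrho^*\le\varrho_0+C$.*

*Proof.* Comparing $u^*$ with $0$ in (P) gives $\|u_T-\mathcal Lu^*\|\le R$. Hence $|\hat p^*_m|\le Ce^{-\kappa|m|^2}$. By (2.2), $M:=\|p^*\|_\infty=\beta+\tau h\ge\tau/R$.

The modes with $|m|>\lceil\sqrt{2\ell/\kappa}\,\rceil$ contribute at most $C\tau\le CM$ to the $C^2$ norm of $e^{v\cdot x/(2d)}p^*$. The other modes form a trigonometric polynomial of degree $O(\sqrt\ell)$. It is odd in each $\theta_i$ and bounded by $CM$. Bernstein's inequality gives

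$$\|\nabla p^*\|_\infty\le C\sqrt\ell\,M,\qquad\|\nabla^2p^*\|_\infty\le C\ell M.$$

Since $|p^*(x^*)|=M$ and $p^*|_\Gamma=0$, the first estimate gives $\delta\ge c/\sqrt\ell$. Since $\nabla p^*(x^*)=0$, the second gives $|p^*|\ge M-\tau h/2$ on $E$, provided the constant in $r_0$ is small. Now use (2.2). The last assertion follows from $\delta\le D$, the lower bound on $\delta$ and $h\ge1/R$. □

**Theorem 4.3.** *As $\tau\to0$, uniformly in $\beta>0$ and $u_T\in\mathcal D_R$,*

$$\log(\overline s/\tau)\le(1+o(1))\Psi(\varrho^*)\le(1+o(1))\Psi(\varrho_0).$$

*Proof.* Write $\varrho=\varrho^*$ and $j=j(\varrho)$, and let $Q(g)\le1$. By (2.4), there is $w$ with $\|w\|\le1$ and $\|g-\mathcal L^*w\|\le\sqrt\tau$. Lemma 4.2 gives

$$\|g\|^2_{L^2(E)}\le4\beta/h\le4\tau e^{2\varrho},\qquad\text{hence}\qquad\|\mathcal L^*w\|_{L^2(E)}\le3\sqrt\tau\,e^\varrho.$$

On $E$ we have $\sin\theta_i\ge c\delta$. So the image of $E$ under $x\mapsto y$ contains a cube $K$ of half-side $r=cr_0\delta\asymp e^{-\varrho}$. Moreover, $\psi\ge c\delta^n\ge ce^{-n\varrho}$ on $E$, and the Jacobian of $x\mapsto y$ is bounded. Writing $\mathcal L^*w=\psi P$, we obtain $\|P\|_K\le C\sqrt\tau\,e^{C\varrho}$.

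Apply Lemma 4.1 with $J=\lceil j\rceil$. Since $e^{-\kappa j^2}=\sqrt\tau\,e^{\varrho j}$, we find

$$\|g\|\le\sqrt\tau+C\max|P|\le\sqrt\tau\,\exp\big(\varrho j+C(j+\varrho+1)\big).$$

Thus $\log(\overline s/\tau)\le\Psi(\varrho)+C(j+\varrho+1)$.

If $\varrho\le\ell^{2/3}$, then both $j$ and $\varrho$ tend to infinity, and the error term is $o(\varrho j)$. If $\varrho>\ell^{2/3}$, then $\Psi(\varrho)\sim\ell$, and the bound $\overline s\le\|\mathcal L\|^2+\tau$ suffices. The second inequality of the theorem follows from $\varrho^*\le\varrho_0+C$. □

## 5 Lower Bound

### 5.1 A slow mode

In this subsection we assume that, for some $y^0\in[-1,1]^n$,

$$\mathcal A\subset\{x:\ \max_i|y_i-y_i^0|\le e^{-\varrho}\},\tag{5.1}$$

where $\varrho$ exceeds a sufficiently large constant. We write $j=j(\varrho)$ and $\Psi=\Psi(\varrho)$.

The slow mode vanishes to order about $j$ at $y^0$. Its degrees in the coordinate directions are chosen to give near equality in $\mu_m\ge\kappa|m|^2$. Put $C_0:=\max\{n+3,(\log4)/\kappa\}$ and

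$$\alpha_i:=2\Big\lceil\frac{(j+C_0)a_i^2}{2D^2}\Big\rceil,\qquad J:=|\alpha|,\qquad m:=\alpha+(1,\dots,1),$$

$$f:=c_0\,\psi\prod_i\Big(\frac{y_i-y_i^0}2\Big)^{\alpha_i},\qquad c_0:=1/\|\psi\|_\infty.$$

Then $0\le f\le1$, and

$$j+C_0\le J\le j+C,\qquad\kappa J^2\le\mu_m\le\kappa j^2+C(j+1).\tag{5.2}$$

The highest-frequency term of $\sin\theta\cos^l\theta$ is $2^{-l}\sin((l+1)\theta)$. Hence $\hat f_m=c_04^{-J}$, and $f$ contains only modes $m'\le m$ (componentwise). Therefore

$$f=\mathcal L^*w_f,\qquad\|f\|_*\le\|w_f\|\le Ce^{\mu_m}.\tag{5.3}$$

By (5.1) and the identity $\tau^{-1/2}=e^{\kappa j^2+\varrho j}$,

$$\|f\chi_{\mathcal A}\|\le Ce^{-\varrho J},\qquad\|f\chi_{\mathcal A}\|_*\le C\tau^{-1/2}e^{-\varrho J}\le Ce^{\kappa j^2-\varrho}.\tag{5.4}$$

**Lemma 5.1.** *Under (5.1), $\log(\underline s/\tau)\ge\Psi-C(j+1)$.*

*Proof.* Take $g=f\chi_{\mathcal I}$. By (5.2)–(5.4), $\|g\|_*\le Ce^{\mu_m}$. Also $\|g\|\ge c4^{-J}-Ce^{-\varrho J}\ge c4^{-J}$. Thus $\underline s\ge c16^{-J}e^{-2\mu_m}$. Now use (5.2) and (2.8). □

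To obtain a lower bound from a prescribed initial multiplier, we compare two data whose iterates stay close although their limits differ.

**Lemma 5.2.** *Assume (5.1) and $p^*\ge0$. Let $\tilde u_T:=u_T-\beta w_f$, with solution $\tilde u^*$. Then*

$$\|\tilde u_T-u_T\|\le\beta e^{\kappa j^2+C(j+1)},\qquad\|\tilde u^*-u^*\|\le C\frac\beta\tau e^{-(n+3)\varrho}.\tag{5.5}$$

*For every $\lambda^0$ and every prescribed penalty sequence, the exact ALM for at least one of $u_T,\tilde u_T$ has multiplier error at least $\beta e^{-C(j+1)}$ at every step $k$ with*

$$\sum_{i<k}\sigma_i\le\tau e^{\Psi-C(j+1)}.\tag{5.6}$$

*Proof.* The first estimate in (5.5) follows from (5.2) and (5.3). Let $\tilde\lambda^*$ be the multiplier for $\tilde u_T$, whose right-hand side in (2.1) is $b-\beta f$.

On $\mathcal I$ we have $0\le\lambda^*\le\beta$ and $0\le f\le1$. So the pair $(u^*,\lambda^*-\beta f\chi_{\mathcal I})$ satisfies (2.1) with right-hand side $b-\beta f\chi_{\mathcal I}$. Projections are nonexpansive, hence $\omega:=\tilde\lambda^*-\lambda^*+\beta f$ satisfies

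$$\|\omega\|_*\le2\beta\|f\chi_{\mathcal A}\|_*\le C\beta\tau^{-1/2}e^{-\varrho J}.$$

Since $\tilde u^*-u^*=-H^{-1}\omega$ and $J\ge n+3$, the second estimate in (5.5) follows.

By (2.6), (5.2) and (5.4),

$$|\hat\omega_m|\le C\beta\big(e^{\kappa j^2-\kappa J^2-\varrho}+e^{-\varrho J}\big)\le\tfrac12\beta c_04^{-J}.$$

Here we used $\kappa(J^2-j^2)\ge\kappa C_0J\ge J\log4$ and the fact that $\varrho$ is large. Comparison with $\beta\hat f_m=\beta c_04^{-J}$ gives

$$\|\tilde\lambda^*-\lambda^*\|\ge c\beta4^{-J}.\tag{5.7}$$

Now let $\xi^i:=\lambda^i-\tilde\lambda^i$ be the difference of the two multiplier sequences. Then $\xi^0=0$ and

$$\xi^{i+1}-\xi^i+\sigma_iH^{-1}(\xi^{i+1}-\beta f)+\sigma_i(z^{i+1}-\tilde z^{i+1})=0.$$

Test with $\xi^{i+1}$ and use monotonicity of the subdifferential:

$$\|\xi^{i+1}\|^2-\|\xi^i\|^2\le2\sigma_i\big(\beta\|f\|_*\|\xi^{i+1}\|_*-\|\xi^{i+1}\|_*^2\big)\le\tfrac12\sigma_i\beta^2\|f\|_*^2.$$

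Thus $\|\xi^k\|^2\le C\beta^2e^{2\mu_m}\sum_{i<k}\sigma_i$. If the constant in (5.6) is large enough, then (2.8), (5.2) and (5.7) give $\|\xi^k\|\le\frac12\|\tilde\lambda^*-\lambda^*\|$. One of the two errors is then at least $\frac14\|\tilde\lambda^*-\lambda^*\|$. Both errors are nonincreasing in $k$ by Theorem 3.1, so one datum works for all $k$ satisfying (5.6). □

### 5.2 Extremal data

From now on we consider the limit

$$\beta\to0,\qquad B:=\beta/\tau\ge1/R.\tag{5.8}$$

Put $\nu:=\log(1/\beta)$ and $q:=\lceil\log\nu\rceil$, and let $N$ be the least odd integer with $N\ge\sqrt\nu/q^2$. We use the following alternative repeatedly:

- If $\beta\le\sqrt\tau$, then $\nu\asymp\ell$ and $\log N=\frac12\log\ell+O(\log\log\ell)$.
- If $\beta>\sqrt\tau$, then $\log B\ge\ell/2$, and terms of order $\log\ell$, including $\log N$, are negligible relative to $\log B$.

In both examples below, (5.1) holds with $\varrho\asymp\varrho_0$. The first estimate in (5.5) then gives

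$$\|\tilde u_T-u_T\|\to0.\tag{5.9}$$

Indeed, in the first case the bound is at most $e^{-\varrho j+C(j+1)}$. In the second case $j$ is bounded, so the bound is $O(\beta)$.

Both constructions use the Fejér kernel

$$F(t):=\Big(\frac{\sin(N\arcsin t)}{Nt}\Big)^2.$$

It is a nonnegative even polynomial of degree $2N-2$, and it satisfies the elementary bounds

$$1-CN^2t^2\le F(t)\le(1+cN^2t^2)^{-1},\qquad|t|\le1.\tag{5.10}$$

The worst case is a narrow peak close to a corner, where the map $x\mapsto y$ compresses distances.

**Theorem 5.3.** *In the limit (5.8), the following statements hold.*

*(a) We have*

$$\sup_{u_T\in\mathcal D_R}\log(\underline s/\tau)\sim\sup_{u_T\in\mathcal D_R}\log(\overline s/\tau)\sim\Psi(\varrho_0).$$

*(b) For every $\lambda^0$ and every prescribed penalty sequence, there is $u_T\in\mathcal D_R$ for which the exact ALM satisfies*

$$\|\lambda^k-\lambda^*\|\ge\beta e^{-C\sqrt\ell}\qquad\text{whenever}\qquad\sum_{i<k}\sigma_i\le\tau e^{(1-o(1))\Psi(\varrho_0)}.$$

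*The constant $C$ and the term $o(1)$ do not depend on $\lambda^0$ or on the penalties.*

*Proof.* Define

$$g_i(\theta):=e^{-v_ia_i\theta/(2\pi d)}\sin\theta\;F\big(\sin\tfrac\theta2\big)^3,\qquad\Phi(x):=\prod_i\frac{g_i(\theta_i)}{\max_{[0,\pi]}g_i}.$$

Since $\sin^2(\theta/2)=(1-\cos\theta)/2$, the function $\Phi$ is $\psi$ times a polynomial in $y$ of degree at most $3nN$.

The functions $t\mapsto Ng_i(t/N)$ are bounded by $Ct^{-5}$ on $(0,\pi N]$. They converge in $C^2$ on compact subsets of $[0,\infty)$ to

$$G(t):=t\Big(\frac{\sin(t/2)}{t/2}\Big)^6.$$

On $(0,2\pi)$ we have $(\log G)''<0$. For $t\ge2\pi$ we have $G(t)\le64/(2\pi)^5<G(1)$. So $G$ has a unique global maximum, and it is nondegenerate. Consequently, for large $N$, each $g_i$ has a unique maximizer $\theta_i^0\asymp1/N$. Furthermore, $g_i(\theta)/\max g_i\ge1/(R+1)$ implies

$$\theta\le C/N\qquad\text{and}\qquad g_i(\theta)/\max g_i\le1-cN^2(\theta-\theta_i^0)^2.$$

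Set $p^*:=(\beta+\tau)\Phi\ge0$, and define $u^*$ and $u_T$ by (2.2), (2.3) and (2.7). Then $\|u^*\|_\infty=1$. On $\mathcal A$, every factor of $\Phi$ exceeds $B/(B+1)\ge1/(R+1)$. With $y_i^0:=\cos\theta_i^0$, we deduce that

$$|y_i-y_i^0|\le\frac CN|\theta_i-\theta_i^0|\le CN^{-2}(1+B)^{-1/2}\qquad\text{on }\mathcal A.$$

Thus (5.1) holds with

$$\varrho=2\log N+\tfrac12\log(1+B)-C\sim\varrho_0.$$

Moreover, $\|u^*\|\le|\mathcal A|^{1/2}\to0$ and $\|w\|\le C\beta e^{CN^2}=\beta^{1-o(1)}$. Hence $\|u_T\|\to0$, and $u_T\in\mathcal D_R$. Lemma 5.1 and Theorem 4.3 prove (a).

For (b), we apply Lemma 5.2 and must check that $\tilde u_T\in\mathcal D_R$. Its norm tends to zero by (5.9). By Lemma 4.2, $u^*\ge1/2$ on a cube of half-side $c[\ell(1+B)]^{-1/2}\ge e^{-2\varrho}$. Since $B\le Ce^{2\varrho}$, estimate (5.5) shows that the root mean square of $\tilde u^*-u^*$ on this cube is at most $Ce^{-\varrho}$. Therefore $\|\tilde u^*\|_\infty\ge1/3\ge1/R$ eventually. □

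The data just constructed have small norm. We next show that the instance-dependent bound $\Psi(\varrho^*)$ of Theorem 4.3 is attained by data converging to the observation of a unit point source.

**Theorem 5.4.** *Fix $x^0\in\Omega$ and put*

$$\varrho_1:=\max\Big\{\frac12\log\ell,\ \frac{\log(\ell\beta/\tau)}{n+2}\Big\}.$$

*In the limit (5.8), there are data $u_T\to\mathcal L\delta_{x^0}$ in $L^2(\Omega)$ such that $u^*$ is a probability density with its maximum at $x^0$, and*

$$\log(\underline s/\tau)\sim\log(\overline s/\tau)\sim\Psi(\varrho^*)\sim\Psi(\varrho_1).$$

*The estimate of Theorem 5.3(b) holds with $\varrho_1$ in place of $\varrho_0$, for data that also converge to $\mathcal L\delta_{x^0}$.*

*Proof.* Let $y^0$ be the image of $x^0$. Since $x^0$ is interior, $|y-y^0|\asymp|x-x^0|$ on $\overline\Omega$. Choose $\xi\in\mathbb R^n$ so that $\psi\,(1+\xi\cdot(y-y^0))^2$ has zero gradient at $x^0$. After division by $\psi(x^0)$, this function is at most $1+C|x-x^0|^2$. Hence, for a sufficiently large fixed integer $M$,

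$$\Phi_0:=\frac\psi{\psi(x^0)}\big(1+\xi\cdot(y-y^0)\big)^2\Big(1-\frac{|y-y^0|^2}{4n}\Big)^M$$

satisfies $0\le\Phi_0\le1$ and $\Phi_0\ge1-C|x-x^0|^2$.

Put $\Phi:=\Phi_0\,F\big(|y-y^0|/(2\sqrt n)\big)^q$. This is $\psi$ times a polynomial of degree $O(qN)$. By (5.10),

$$1-CqN^2|x-x^0|^2\le\Phi\le(1+cN^2|x-x^0|^2)^{-q}.\tag{5.11}$$

Take $p^*:=(\beta+\tau h)\Phi$, so that $u^*=((B+h)\Phi-B)_+$. Its integral increases continuously from $0$ to $\infty$ with $h$. Choose $h$ so that $\int u^*=1$, and set

$$r:=N^{-1}(1+B/h)^{-1/2}.$$

By (5.11), $u^*\ge h/2$ on a ball of radius $cr/\sqrt q$. Hence $hr^n\le Cq^{n/2}$.

We claim that $|x-x^0|\le Cr$ on $\mathcal A$. There, (5.11) gives $(1+cN^2|x-x^0|^2)^q<1+h/B$. If $h\le B$, the claim follows from $h/B\le2N^2r^2$. If $h>B$, then $Nr\ge2^{-1/2}$. So $h\le C(\sqrt qN)^n$ and $1+h/B\le e^{Cq}$, and the claim follows again. Consequently,

$$c\le hr^n\le Cq^{n/2}.$$

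Inserting this into $r^{-2}=N^2+N^2B/h$ gives

$$\log\frac1r=\max\Big\{\log N,\ \frac{\log(N^2B)}{n+2}\Big\}+O(\log q)\sim\varrho_1.$$

Thus (5.1) holds with $\varrho\sim\varrho_1\asymp\varrho_0$. By (4.1), we also have

$$\varrho^*=\log(1/r)+\tfrac12\log\ell-\log N+O(1)\sim\varrho_1.$$

Define $u_T$ by (2.3). In both cases above, $1+h/B\le e^{Cq}$. Hence (2.7) gives

$$\|w\|\le C\beta e^{Cq+C(qN)^2}=\beta^{1-o(1)}.$$

The probability densities $u^*$ concentrate at $x^0$, and $x\mapsto\mathcal L\delta_x$ is continuous into $L^2(\Omega)$. So $u_T\to\mathcal L\delta_{x^0}$. Since $h\to\infty$, these data belong to $\mathcal D_{R'}$ for a fixed $R'$. Theorem 4.3 and Lemma 5.1 give the asserted asymptotics. The last assertion follows from Lemma 5.2 and (5.9). □

### 5.3 Iteration count and phase transition

**Corollary 5.5.** *Run the exact ALM with $\lambda^0=0$ and $\sigma_k\equiv\tau$. Let $k_{\max}$ be the largest number of iterations, over $u_T\in\mathcal D_R$, needed to reach $\|\lambda^k-\lambda^*\|\le\tau\beta$. Let $\mathcal K$ denote any one of $k_{\max}$, $\sup_{\mathcal D_R}\underline s/\tau$ and $\sup_{\mathcal D_R}\overline s/\tau$. In the limit (5.8), $\log\mathcal K\sim\Psi(\varrho_0)$. In particular:*

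*(a) If $\beta\asymp\tau$, then*

$$\log\mathcal K\sim\frac{\sqrt2\,D}{\pi\sqrt{dT}}\sqrt\ell\,\log\ell.$$

*(b) If $\log(\beta/\tau)/\sqrt\ell\to a\in[0,\infty]$, then*

$$\mathcal K=\tau^{-\gamma(a)+o(1)},\qquad\gamma(a):=\frac{2a}{a+\sqrt{a^2+8\kappa}},\qquad\gamma(\infty):=1.$$

*For $\underline s/\tau$ and $\overline s/\tau$ of the point source example in Theorem 5.4, the constant in (a) is halved, and $8\kappa$ in (b) is replaced by $2(n+2)^2\kappa$.*

*Proof.* Since $\|\lambda^*\|\le\beta|\Omega|^{1/2}$ and $\overline s\ge\tau$, Theorem 3.1(a) shows that $1+2(\overline s/\tau)(\ell+C)$ iterations suffice. Here $\log\ell=o(\Psi(\varrho_0))$. Conversely, $\beta e^{-C\sqrt\ell}>\tau\beta$ for small $\tau$, so Theorem 5.3(b) gives the matching lower bound on $k_{\max}$. The two moduli are covered by Theorem 5.3(a). The formulas follow by inserting $\varrho_0$ and $\varrho_1$ into (1.3). □

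**Remark 5.6.** The lower bounds do not conflict with the small iteration counts reported in [17], where $\sigma_k=5^k$. They identify the smallest scale of penalties at which the outer iteration can be uniformly fast. For $\beta=O(\tau)$ and data in $\mathcal D_R$, a penalty of size $\tau^{1-o(1)}$ already halves the error in each exact step. The classical estimate requires a penalty of order one for the same guarantee.

## 6 Conclusion

We have determined the worst-case modulus of the augmented Lagrangian method for Problem (P) on a box with constant coefficients, over the class $\mathcal D_R$ and in the limit (5.8). The quantity $\log(s/\tau)$ is known with its exact leading constant. The effective dual condition number is subpolynomial in $1/\tau$ exactly when $\log(\beta/\tau)=o(\sqrt{\log(1/\tau)})$. Above that scale, the classical estimate cannot be improved by any power of $\tau$.

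The results concern the outer iteration for the continuous problem, and they do not bound the cost of the inner solver. For $\beta\ll\tau$ we have proved only the upper bound. The sharp rate in that range, on other domains, and for the heterogeneous media tested in [17] remains open.
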